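# Exactly Valid and Label-Optimal Conformal Outlier Detection under Contaminated Reference Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal outlier detection is calibrated on a reference set that should contain only inliers. When this set is contaminated, the Label-Trim method of Bashari, Sesia and Romano (2025) annotates the $m$ highest-scoring points and removes the outliers it finds. Its type-I error bound restricts $m$, has an additive slack, and depends on the unknown outlier distribution. We first remove the restriction and the slack, and show that the dependence on the outliers is unavoidable for that method. We then propose Block-Trim, a randomized way of spending the same budget. Its p-values are valid in finite samples at every level, for every budget $m\ge2$ and every outlier distribution. If at most a fraction $\epsilon$ of the $n$ reference points are outliers, the mean distance between its calibration-conditional type-I error and the target $\alpha$ is at most a constant times

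$$\min\{\alpha,\sqrt{\alpha/n}\}+\min\{\alpha,\epsilon,\sqrt{\alpha\epsilon/m}\}.$$

The method does not need to know $\epsilon$, and we prove that no adaptive labeling strategy improves on this rate. Each label is thus worth about $1/\epsilon$ clean calibration points. The budget needed for near-oracle performance does not grow with $n$, whereas for Label-Trim it grows linearly.

## 1 Introduction

### 1.1 Background and Motivation

Conformal inference turns the score of any outlier detection model into a p-value by ranking a test point against a reference set of inliers (Vovk et al., 2005; Bates et al., 2023). Small error levels call for large reference sets, and large reference sets are rarely clean. A bank may hold a hundred thousand past transactions, a few percent of them unnoticed frauds, and be able to have only fifty examined by hand.

Bashari et al. (2025) showed that such contamination often costs power. Their remedy, Label-Trim, annotates the $m$ most suspicious reference points and deletes the confirmed outliers. Their main theorem assumes $m\le\alpha(n+1)$. It bounds the type-I error by $\alpha+1/(n_0+1)$, where $n_0$ is the number of inliers, plus a correction of unknown sign that depends on the outliers left behind. It makes no statement about power.

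### 1.2 Outline and Contributions

In Section 2 we strengthen that theorem. The bound holds for every budget without the term $1/(n_0+1)$, and it is then accurate to within $2/(n_0+1)$. Label-Trim can nevertheless exceed its nominal level, which raises our first question.

**Q1:** *Can a fixed labeling budget deliver exact type-I error control with no condition on the outlier distribution?*

Section 3.3 shows that it can. Our method, Block-Trim, lets one randomly chosen annotation decide whether a whole block of reference points is trimmed. Its p-values are valid at all levels (Theorem 3.1).

Validity alone is easy to obtain by discarding the unlabeled data, at a large cost in power. The main question is therefore the second.

**Q2:** *How closely can a method with $m$ labels reproduce inference based on clean data?*

Section 3.4 answers this up to a universal constant, for all $n$, all $m\ge2$, and all $\alpha,\epsilon\le1/2$. Block-Trim attains the minimax rate (Theorem 3.3). When the ROC curve is concave, a budget of order $\epsilon/\alpha$ suffices to retain a fixed fraction of the ideal power, and this order is necessary (Proposition 3.4). Serving a range of levels with one set of labels costs a logarithmic factor, which is also necessary (Theorem 3.5).

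Section 4 gives an example that can be computed exactly. With 50 labels, the power is $0.083$ for Label-Trim and at least $0.97$ for Block-Trim. All proofs are in Appendix A.

### 1.3 Related Work

The closest work is Bashari et al. (2025). We take from it the problem, the model, and the proof device of a "mirror" procedure that treats the test point as a calibration point.

Other work on non-exchangeable or contaminated calibration data bounds the error in terms of the unknown shift, or corrects it using a noise model (Barber et al., 2023; Sesia et al., 2023; Clarkson et al., 2024). Wang (2026) gives an exact coverage formula for trimming at a fixed threshold, together with certificates based on an independent clean sample. Deng and Fu (2026) allow arbitrary contamination and bound the false discovery rate with an inflation factor $(n+1)/(n_0+1)$. Bashari et al. (2026) combine a small clean sample with a large unreliable one, with worst-case error $\alpha$ plus a chosen tolerance. Block-Trim needs no inflation or tolerance, because it chooses which points to annotate.

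Randomized labeling with inverse-probability weights goes back to Horvitz and Thompson (1952). It has been used for asymptotic inference (Zrnic and Candès, 2024), threshold selection (Kang et al., 2020), and high-probability risk control on streams (Xu et al., 2024). Jain and Jamieson (2019) study active classification and false discovery control in a finite pool. Drawing one unit from each interval of a list is known in auditing as cell sampling (see Gill, 1983). Our refund rule resembles alpha-investing (Foster and Stine, 2008). To our knowledge, the rule for block sizes, its analysis, and the minimax rate are new.

## 2 Setup and Preliminary Results

### 2.1 Inference with Contaminated Calibration Data

A pre-trained model assigns scores $S_1,\dots,S_n$ to the calibration points and $S_{n+1}$ to the test point. Large scores are suspicious. The calibration indices are split into unknown fixed sets $\mathcal D_{\rm inlier}$ and $\mathcal D_{\rm outlier}$, of sizes $n_0$ and $n_1$. Annotating a point reveals which set it belongs to. Write

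$$N_0=n_0+1,\qquad \rho=n_1/N_0 .$$

In the model of Bashari et al. (2025), the scores are independent and

$$S_i\sim F_0\ \ (i\in\mathcal D_{\rm inlier}),\qquad S_i\sim F_1\ \ (i\in\mathcal D_{\rm outlier}),\qquad \mathcal H_0:\ S_{n+1}\sim F_0. \tag{1}$$

As there, ties are broken at random, so we take the scores to be distinct. Our validity results need less than (1).

**Assumption 2.1.** Under $\mathcal H_0$, the inlier scores and the test score are exchangeable conditionally on the outlier scores.

Ranks are counted from the top. The rank of the test point is $R=1+\#\{i\le n:S_i>S_{n+1}\}$, and the standard conformal p-value is $R/(n+1)$. An oracle that knew every label would use

$$\hat p^{\,\rm or}=\frac{1+\#\{i\in\mathcal D_{\rm inlier}:S_i>S_{n+1}\}}{N_0},$$

which satisfies $\mathbb P(\hat p^{\,\rm or}\le\alpha)\le\alpha$ under $\mathcal H_0$.

### 2.2 A Sharp Bound for Label-Trim at Every Budget

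Label-Trim deletes the outliers among the top $m$ calibration scores. Its p-value $\hat p^{\rm LT}$ is the standard one computed from the $n^{\rm LT}$ retained points.

Let $\hat n_1$ be the number of retained outliers and $\hat F_1$ their empirical CDF. Let $\hat Q$ be the $\lceil(1-\alpha)(n^{\rm LT}+1)\rceil$-th smallest of the retained scores together with $+\infty$. Define

$$B_\alpha=\alpha-\mathbb E\Big[\frac{\hat n_1}{N_0}\big(1-\alpha-\hat F_1(\hat Q)\big)\Big],$$

where the integrand is zero if $\hat n_1=0$. Theorem 3.1 of Bashari et al. (2025) states that, under (1) and $\mathcal H_0$, if $m\le\alpha(n+1)$ then $\mathbb P(\hat p^{\rm LT}\le\alpha)\le B_\alpha+1/N_0$.

**Theorem 2.2.** *Under Assumption 2.1 and $\mathcal H_0$, for every $0\le m\le n$ and $\alpha\in(0,1)$,*

$$B_\alpha-\frac2{N_0}\ \le\ \mathbb P(\hat p^{\rm LT}\le\alpha)\ \le\ B_\alpha .$$

This covers the larger budgets that Bashari et al. could examine only empirically. It also leaves little room for a better analysis of Label-Trim.

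### 2.3 The Limits of Label-Trim

The error of Label-Trim can be on either side of $\alpha$.

**Proposition 2.3.** *Assume (1) and $\mathcal H_0$.*

*(a) Suppose draws from $F_1$ are almost surely smaller than draws from $F_0$. If $m\le n_0$ and $\alpha(n+1)\le N_0$, then*
$$\mathbb P(\hat p^{\rm LT}\le\alpha)>\alpha(1+\rho)-1/N_0 .$$

*(b) Suppose they are almost surely larger. If $m\le n_1$, then*
$$\mathbb P(\hat p^{\rm LT}\le\alpha)\le\big(\alpha-(1-\alpha)(n_1-m)/N_0\big)_+ .$$

Part (b) concerns a perfect score. With $n_1=\epsilon n$, $\alpha\le1/2$ and $m\le n_1/2$, the error falls short of $\alpha$ by an amount of order $\min\{\alpha,\epsilon\}$. Closing this gap takes a budget proportional to $n$.

## 3 Methods

### 3.1 Key Idea: Count the Outliers by Sampling

The oracle p-value depends on the labels through only two numbers: the number of inliers, and the number of outliers above the test score. Both can be estimated without finding individual outliers.

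A uniform audit estimates the first. For the second, take a block of $b$ consecutive ranks and annotate one of its points at random. If that point is an outlier, trim the whole block. The expected number of trimmed points then equals the number of outliers in the block.

### 3.2 A Simple but Unsatisfactory Approach: Blocks of Fixed Size

With a fixed block size $b$, the annotations reach only the top $mb$ ranks. The oracle's rejection region can extend to about rank $\alpha n_0+n_1$, so $b$ should be of order $(\alpha n_0+n_1)/m$. Smaller blocks may stop short, and larger blocks add noise. But $n_1$ is unknown, and a small audit estimates it poorly when outliers are rare.

### 3.3 The Block-Trim Method

Block-Trim lets the observed labels set the block size. At level $\alpha$ the rejection region may contain about $\alpha N_0$ inliers. This allowance is paid out in installments, one per round. Each round stakes the current balance on a block of that size. An inlier label forfeits the stake, and an outlier label refunds it. Blocks therefore grow along a run of outliers and shrink back at the first inlier.

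> **Algorithm 1: Block-Trim (construction phase)**
>
> **Input:** a budget $m=h+k$ with $h,k\ge1$, and a grid $0=a_0<a_1<\dots<a_k<1$.
>
> 1. Annotate $h$ calibration points drawn uniformly with replacement. If $H$ of the draws are inliers, set $\hat N=1+nH/h$.
> 2. Set $D_j=\lfloor a_j\hat N\rfloor$ for $0\le j\le k$, and set $t_0=W_0=0$.
> 3. For $j=1,\dots,k$:
>    - Set $b_j=D_j-D_{j-1}+W_{j-1}$ and $t_j=t_{j-1}+b_j$. Block $j$ consists of the calibration ranks $t_{j-1}+1,\dots,t_j$.
>    - Annotate a uniformly drawn rank of the block. Set $W_j=b_j$ if it is an outlier, and $W_j=0$ otherwise.
>
> An empty block has $W_j=0$, and a rank larger than $n$ counts as an inlier. Neither uses a label.

> **Algorithm 2: Block-Trim (testing phase)**
>
> Let $T(\alpha)=\lfloor\alpha\hat N\rfloor+\sum_{j\ge1:\,a_j\le\alpha}W_j$. Output
> $$\hat p^{\rm BT}=\min\big(\{\alpha\in(0,1):R\le T(\alpha)\}\cup\{1\}\big).$$

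The function $T$ is nondecreasing and right-continuous. Hence, for $\alpha<1$, we have $\hat p^{\rm BT}\le\alpha$ exactly when $R\le T(\alpha)$. At most $m$ labels are used, and the same labels serve all future test points. On a clean reference set, $\hat p^{\rm BT}$ equals the standard conformal p-value.

Probabilities below include the randomness of Algorithm 1.

**Theorem 3.1 (Exact validity).** *Under Assumption 2.1 and $\mathcal H_0$, for every choice of $h$, $k$ and the grid,*

$$\mathbb P(\hat p^{\rm BT}\le\alpha)\le\alpha\qquad\text{for all }\alpha\in(0,1).$$

The next result compares the decisions of Block-Trim with those of the oracle. Let $g(\alpha)$ be the length of the longest interval into which the grid points cut $[0,\alpha]$.

**Theorem 3.2 (Closeness to the oracle).** *In the setting of Theorem 3.1,*

$$\mathbb P\big(\mathbb I[\hat p^{\rm BT}\le\alpha]\ne\mathbb I[\hat p^{\,\rm or}\le\alpha]\big)\le\min\Big\{2\alpha,\ \ 5\rho,\ \ \sqrt{8g(\alpha)\rho}+\alpha\sqrt{\rho/h}+\frac2{N_0}\Big\}.$$

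For a target $\alpha\le1/2$ and a budget $m\ge2$, our *default configuration* is

$$h=\lceil\alpha m\rceil,\qquad k=m-h,\qquad a_j=j\alpha/k .$$

The last expression in the minimum is then at most $6\sqrt{\alpha\rho/m}+2/N_0$.

The reason for this rate is as follows. With installments of size $\delta$, a large block of size $b$ arises only after about $b^2/(2\delta)$ points have been trimmed. Its variance can be charged to those points, and at most $n_1$ points are trimmed on average.

### 3.4 Optimality

We now work in model (1) with continuous $F_0$ and $F_1$. Let $\mathcal P(n,\epsilon)$ be the set of instances $(F_0,F_1,\mathcal D_{\rm outlier})$ with $n_1\le\epsilon n$.

If $F_0$ were known, one would use the *ideal test* $\phi^*_\alpha=\mathbb I[1-F_0(S_{n+1})\le\alpha]$. Define the risk of a test $\phi$ by

$$\mathcal R_\alpha(\phi)=\mathbb P_{\mathcal H_0}(\phi\ne\phi^*_\alpha).$$

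Both Label-Trim and Block-Trim reject when $S_{n+1}$ exceeds a threshold $\hat\tau$ computed from the calibration data. For such tests,

$$\mathcal R_\alpha(\phi)=\mathbb E|G-\alpha|,\qquad G=1-F_0(\hat\tau),$$

where $G$ is the calibration-conditional type-I error.

A *procedure with budget $m$* sees all $n+1$ scores, requests at most $m$ calibration labels, and outputs a decision. It may be adaptive and randomized, it may know $\epsilon$, and it need not be valid. Define

$$r(n,m,\alpha,\epsilon)=\min\Big\{\alpha,\sqrt{\frac\alpha n}\Big\}+\min\Big\{\alpha,\ \epsilon,\ \sqrt{\frac{\alpha\epsilon}m}\Big\}.$$

**Theorem 3.3 (Minimax rate).** *Let $n\ge1$, $m\ge2$ and $\alpha,\epsilon\in(0,1/2]$, and write $r=r(n,m,\alpha,\epsilon)$. Let $\phi^{\rm BT}=\mathbb I[\hat p^{\rm BT}\le\alpha]$ in the default configuration. Then*

$$\frac r{288}\ \le\ \inf_\phi\sup_{\mathcal P(n,\epsilon)}\mathcal R_\alpha(\phi)\ \le\ \sup_{\mathcal P(n,\epsilon)}\mathcal R_\alpha(\phi^{\rm BT})\ \le\ 10\,r,$$

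*where the infimum is over all procedures with budget $m$.*

The first term of $r$ is the rate for $n$ clean calibration points. Up to a constant, Block-Trim is therefore as accurate as a clean sample of size $\min\{n,m/\epsilon\}$. Exact validity and ignorance of $\epsilon$ cost only a constant factor. The lower bound does not rely on adversarial outliers: in its instances, the outlier-to-inlier likelihood ratio is nondecreasing in the score.

We next translate the risk into power. For an independent test outlier with any distribution, let $\beta(u)=\mathbb P(1-F_0(S_{n+1})\le u)$. This is the ROC curve of the score, and $\beta(\alpha)$ is the power of the ideal test.

**Proposition 3.4 (Power).** *Take $n,m,\alpha,\epsilon$ as in Theorem 3.3.*

*(a) If $\beta$ is concave, then on $\mathcal P(n,\epsilon)$ the power of $\phi^{\rm BT}$ is at least*
$$\beta(\alpha)\Big(1-\frac{10}{\sqrt{\alpha n}}-10\sqrt{\frac{\epsilon}{\alpha m}}\Big).$$

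*(b) Suppose each calibration point is independently an outlier with probability $\epsilon$. Let inlier scores be uniform on $[0,1-\epsilon]$ and outlier scores uniform on $[1-\epsilon,1]$, so the ideal power is $1$. A procedure with budget $m$ that has level $\alpha$ on all instances of (1) has power at most $3(m+1)\alpha/\epsilon$ here.*

### 3.5 One Set of Labels for Many Levels

Block-Trim is valid at all levels, but the default grid is tuned to one. To cover a range $[\alpha_-,\alpha_+]\subset(0,1/2]$, let $\Lambda=1+\log(\alpha_+/\alpha_-)$ and use

$$h=\lceil\alpha_+m\rceil,\quad k=m-h,\quad a_j=\psi(j\Lambda/k),\qquad \psi(x)=\begin{cases}\alpha_-x,&x\le1,\\ \alpha_-e^{x-1},&x>1.\end{cases}\tag{2}$$

When $\alpha_-=\alpha_+$, this is the default configuration.

**Theorem 3.5.** *Let $n\ge1$ and $m\ge2$.*

*(a) With configuration (2), for all $\alpha\in[\alpha_-,\alpha_+]$ and $\epsilon\in(0,1/2]$,*
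$$\sup_{\mathcal P(n,\epsilon)}\mathcal R_\alpha\big(\mathbb I[\hat p^{\rm BT}\le\alpha]\big)\le10\,r(n,m/\Lambda,\alpha,\epsilon).$$

*(b) Let $m\ge\Lambda$. Let $(\phi_\alpha)$ be tests that share at most $m$ labels, requested without reference to the level or the test point. Then for some $\alpha\in[\alpha_-,\alpha_+]$, with $\epsilon=\alpha\Lambda/m$,*
$$\sup_{\mathcal P(n,\epsilon)}\mathcal R_\alpha(\phi_\alpha)\ge\frac1{128}\sqrt{\frac{\alpha\epsilon\Lambda}m}.$$

So the factor $\Lambda$ cannot be removed from a bound that holds for all $\alpha$ and $\epsilon$ at once.

## 4 A Worked Example

Take $n=10^5$, $n_1=3000$, $\alpha=0.002$ and $m=50$. Suppose the score separates outliers from inliers perfectly, and the test point is drawn from $F_1$. Then $R$ is uniform on $\{1,\dots,3001\}$.

The standard method rejects when $R\le200$, and Label-Trim rejects when $R\le249$. For Block-Trim, $W_j=b_j=D_j$ as long as the blocks lie within the top $n_1$ ranks. Its power is therefore

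$$\mathbb E\min\Big\{1,\ \frac{D_k+\sum_{j=1}^kD_j}{3001}\Big\}.$$

In the default configuration $h=1$. If $H=1$, then $D_j\ge4j$ and the numerator exceeds $3001$. If $H=0$, the numerator is zero. So the power is $0.97$.

With $h=10$ and a uniform grid of $k=40$ steps, $D_j=\lfloor jH/2\rfloor$. The numerator is at least $3000$ when $H\ge7$, and $\mathbb P(H\le6)\le\binom{10}4\,0.03^4<0.0002$.

| Method | Valid for every $F_1$ | Power |
|---|---|---|
| Standard | no | 0.067 |
| Label-Trim | no | 0.083 |
| Inliers among 50 random points | yes | 0 |
| Block-Trim, $h=1$ | yes | 0.970 |
| Block-Trim, $h=10$ | yes | above 0.999 |
| Oracle (infeasible) | yes | 1 |

Label-Trim would need more than 2,700 labels to reach power $0.97$.

## 5 Discussion

The guarantee for Label-Trim needs neither its budget restriction nor its slack, but that method is neither exactly valid nor label-efficient. Block-Trim is exactly valid under the same budget, and it attains the minimax rate.

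Several limitations remain. The validity guarantee is marginal over the data and the random annotations, and it assumes that annotations are correct. The gain in power comes from budgets too small to annotate the oracle's whole rejection region, and we do not claim a gain on every instance. We have not run experiments on real data or optimized the constants. Finally, we do not know whether the Benjamini–Hochberg procedure controls the false discovery rate when applied to Block-Trim p-values.

## Appendix A: Mathematical Proofs

### A.1 Auxiliary Technical Results

Assume $\mathcal H_0$ and sort all $n+1$ scores in decreasing order. Let $y_i=1$ if the $i$-th score belongs to an outlier, and $y_i=0$ otherwise. Thus $y_R=0$. Set $y_i=0$ for $i>n+1$, and let $I(t)=\sum_{i\le t}(1-y_i)$. Then $\hat p^{\,\rm or}=I(R)/N_0$.

**Lemma A.1.** *Under Assumption 2.1 and given $y$, the rank $R$ is uniform on the $N_0$ positions $i\le n+1$ with $y_i=0$. Moreover, let $T\ge0$ be an integer determined by $y$ and by randomness independent of the scores. Then*

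$$\mathbb P(R\le T)\le\frac{\mathbb E\,I(T)}{N_0},\qquad \mathbb P\big(\mathbb I[R\le T]\ne\mathbb I[\hat p^{\,\rm or}\le\alpha]\big)\le\frac{\mathbb E\,\big|I(T)-\lfloor\alpha N_0\rfloor\big|}{N_0}.$$

*Proof.* Condition on the outlier scores and on the unordered set of the other $N_0$ scores. These determine $y$, and by exchangeability the test score is equally likely to be any member of that set. So $I(R)$ is uniform on $\{1,\dots,N_0\}$ given $(y,T)$.

Since $y_R=0$, we have $R\le T$ if and only if $I(R)\le I(T)$. Also, $\hat p^{\,\rm or}\le\alpha$ if and only if $I(R)\le\lfloor\alpha N_0\rfloor$. Both inequalities follow. ∎

### A.2 Analysis of Label-Trim

#### A.2.1 Proof of Theorem 2.2

Let $K=\lfloor\alpha(n^{\rm LT}+1)\rfloor$. Let $w$ be the label sequence of the retained points together with the test point, in decreasing order of score. Label-Trim rejects exactly when the test point is among the first $K$ entries of $w$.

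The threshold $\hat Q$ is the $K$-th largest retained score, or $+\infty$ if $K=0$. Hence $A=\hat n_1(1-\hat F_1(\hat Q))$ is the number of outliers among the top $(K-1)_+$ retained points. Since $n^{\rm LT}+1=N_0+\hat n_1$,

$$N_0B_\alpha=\mathbb E\big[\alpha(n^{\rm LT}+1)-A\big].\tag{3}$$

Fix $y$, so that $w$, $K$ and $A$ are functions of $R$. Let $V$ be the number of possible values of $R$ that lead to rejection. By Lemma A.1, $\mathbb P(\hat p^{\rm LT}\le\alpha)=\mathbb EV/N_0$. In view of (3), it suffices to show that for every possible value of $R$,

$$K-A\in\{V,V+1\}.\tag{4}$$

For $K\ge1$, the top $K-1$ retained points are the first $K$ entries of $w$ with one entry removed. This gives the following fact, which is trivial for $K=0$.

$(*)$ The quantity $K-A$ exceeds the number of zeros among the first $K$ entries of $w$ by $0$ or $1$.

Let $z$ be $(y_1,\dots,y_{n+1})$ with the ones among its first $m$ entries deleted, and let $u=I(m)$. Then $z$ starts with $u$ zeros, and $z_{u+1}=y_{m+1}$. Put

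$$\kappa=\lfloor\alpha|z|\rfloor,\qquad\kappa'=\lfloor\alpha(|z|-1)\rfloor\in\{\kappa-1,\kappa\}.$$

Let $Z(t)$ be the number of zeros among the first $t$ entries of $z$. The annotated positions of $y$ are $1,\dots,m$ if $R>m$, and $\{1,\dots,m+1\}\setminus\{R\}$ otherwise.

*Case 1: $y_{m+1}=0$.* Then $w=z$ and $K=\kappa$ for every $R$. So $V=Z(\kappa)$, and $(*)$ gives (4).

*Case 2: $y_{m+1}=1$.* If $R>m+1$, then $w=z$ and $K=\kappa$. If $R\le m$, then $w$ is $z$ without entry $u+1$, and $K=\kappa'$. Thus

$$V=\min\{u,\kappa'\}+\#\{i:u+1<i\le\kappa,\ z_i=0\}.$$

There are three sub-cases.

- Suppose $\kappa\le u$. Then $V=\kappa'$, $A=0$ and $K\in\{\kappa',\kappa'+1\}$, which gives (4).
- Suppose $\kappa>u$ and $R>m+1$. Then $\kappa'\ge u$, so $V=Z(\kappa)$, and $(*)$ gives (4).
- Suppose $\kappa>u$ and $R\le m$. Again $V=Z(\kappa)$, and now $\kappa'\ge u\ge1$. The top $\kappa'-1$ retained points are the first $\kappa'+1$ entries of $z$, without the test point and without entry $u+1$. Hence $A=\kappa'-Z(\kappa'+1)$, and so $K-A=Z(\kappa'+1)$. Since $\kappa'+1\in\{\kappa,\kappa+1\}$, this gives (4). ∎

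#### A.2.2 Proof of Proposition 2.3

In (a), nothing is trimmed and $R=I(R)$. The type-I error is $\lfloor\alpha(n+1)\rfloor/N_0$, and $n+1=N_0(1+\rho)$.

In (b), exactly $m$ outliers are trimmed, and

$$\hat p^{\rm LT}=\frac{I(R)+n_1-m}{N_0+n_1-m}.$$

This is at most $\alpha$ exactly when $I(R)\le\alpha N_0-(1-\alpha)(n_1-m)$. The claim follows because $I(R)$ is uniform on $\{1,\dots,N_0\}$. ∎

### A.3 Validity of the Block-Trim Method

#### A.3.1 The Mirror Run

The audit count $H\sim\mathrm{Bin}(h,n_0/n)$ is independent of the scores, and

$$\mathbb E\hat N=N_0,\qquad\operatorname{Var}\hat N=n_0n_1/h,\qquad\mathbb E|\hat N-N_0|\le2n_1.\tag{5}$$

For the last bound, note that $N_0-\hat N=n(1-H/h)-n_1$, and that $n(1-H/h)$ is nonnegative with mean $n_1$.

Fix $\alpha$ and let $J=\max\{j:a_j\le\alpha\}$. Rounds after $J$ do not affect $T(\alpha)$. We discard them and add one final, unannotated block by setting

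$$a_{J+1}=\alpha,\quad D_{J+1}=\lfloor\alpha\hat N\rfloor,\quad b_{J+1}=D_{J+1}-D_J+W_J,\quad t_{J+1}=t_J+b_{J+1}.$$

Summing the block sizes gives

$$t_{J+1}=\lfloor\alpha\hat N\rfloor+\sum_{j=1}^JW_j=T(\alpha).\tag{6}$$

Realize the rank drawn in round $j$ as $t_{j-1}+\lceil U_jb_j\rceil$, with independent $U_j$ uniform on $(0,1]$. The *mirror run* uses the same $\hat N$ and the same $U_j$, but reads the label of rank $i$ from $y_i$. Call its final endpoint $\tilde T$.

**Lemma A.2.** *$R\le T(\alpha)$ if and only if $R\le\tilde T$.*

*Proof.* For $i<R$, the calibration point of rank $i$ has label $y_i$. The two runs have the same first block. If they agree on blocks $1,\dots,j$, where $j\le J$ and $t_j<R$, then they obtain the same $W_j$ and so agree on block $j+1$. Hence either both runs end before rank $R$, or both reach rank $R$ in the same block. ∎

The endpoint $\tilde T$ depends on the scores only through $y$, so Lemma A.1 applies to it. For the rest of A.3, the symbols $b_j,t_j,W_j$ refer to the mirror run.

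#### A.3.2 Proof of Theorem 3.1

Let $\mathcal F_j=\sigma(y,\hat N,U_1,\dots,U_j)$. For $1\le j\le J+1$, let $o_j$ be the number of ones of $y$ in block $j$. Both $b_j$ and $o_j$ are $\mathcal F_{j-1}$-measurable. The blocks are disjoint, so

$$\sum_{j=1}^{J+1}o_j\le n_1.\tag{7}$$

For $j\le J$, the annotated rank is uniform in its block. Hence

$$\mathbb E[W_j\mid\mathcal F_{j-1}]=o_j,\qquad\operatorname{Var}(W_j\mid\mathcal F_{j-1})=o_j(b_j-o_j),\tag{8}$$

which also holds for empty blocks. Put $M=\sum_{j=1}^J(W_j-o_j)$ and $\Delta=o_{J+1}$. By (6),

$$I(\tilde T)=\tilde T-\sum_{j=1}^{J+1}o_j=\lfloor\alpha\hat N\rfloor+M-\Delta.\tag{9}$$

Now $\mathbb EM=0$ by (8), and $\Delta\ge0$. Therefore $\mathbb E\,I(\tilde T)\le\alpha\,\mathbb E\hat N=\alpha N_0$. Lemmas A.1 and A.2 complete the proof. ∎

#### A.3.3 Proof of Theorem 3.2

Let $\delta=g(\alpha)\hat N>0$. For $1\le j\le J+1$, let $i(j)$ be the largest index $i<j$ with $W_i=0$. It exists because $W_0=0$. Define

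$$L_j=\sum_{i(j)<l<j}W_l ,$$

the number of points trimmed in the run of outlier labels just before block $j$.

**Lemma A.3.** *For every integer $x$ with $1\le x\le b_j$, we have $(x-1)(x-2\delta)\le2\delta L_j$.*

*Proof.* Write $i=i(j)$. For $i<l<j$ we have $W_l=b_l$. By induction, $b_l=D_l-D_i$ for $i<l\le j$.

For $1\le s\le j-i$ we have $(a_j-a_{j-s})\hat N\le s\delta$, and so $D_j-D_{j-s}\le\lceil s\delta\rceil$. If $s<j-i$, this yields

$$W_{j-s}=b_j-(D_j-D_{j-s})\ge(x-\lceil s\delta\rceil)_+ .$$

If $s\ge j-i$, then $\lceil s\delta\rceil\ge b_j\ge x$, so $(x-\lceil s\delta\rceil)_+=0$.

Now sum over $s$, and count the integer pairs $(s,v)$ with $s\ge1$ and $s\delta\le v\le x-1$ in two ways:

$$L_j\ge\sum_{s\ge1}(x-\lceil s\delta\rceil)_+=\sum_{v=1}^{x-1}\lfloor v/\delta\rfloor\ge\frac{x(x-1)}{2\delta}-(x-1).\qquad∎$$

**Lemma A.4.** $\ \mathbb EM^2+\mathbb E[\Delta(\Delta-1)]\le4g(\alpha)N_0n_1$.

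*Proof.* For $j\le J$, let $q_j=\mathbb P(W_j=0\mid\mathcal F_{j-1})$. If $0<o_j<b_j$, then $q_j=1-o_j/b_j$, and

$$\begin{aligned}o_j(b_j-o_j)&=q_jo_j(b_j-2\delta)+2\delta q_jo_j\\&\le q_j(b_j-1)(b_j-2\delta)_++2\delta o_j\\&\le2\delta(q_jL_j+o_j).\end{aligned}$$

The last step is Lemma A.3 with $x=b_j$. If $o_j\in\{0,b_j\}$, the left side is zero and the final bound still holds.

Martingale increments are orthogonal, and $\delta L_j$ is $\mathcal F_{j-1}$-measurable. Hence (8) gives

$$\mathbb EM^2\le\mathbb E\Big[2\delta\sum_{j=1}^J\big(\mathbb I[W_j=0]\,L_j+o_j\big)\Big].$$

If $\Delta\ge1$, Lemma A.3 with $j=J+1$ and $x=\Delta$ gives

$$\Delta(\Delta-1)\le2\delta(L_{J+1}+\Delta).$$

This is also true when $\Delta=0$.

Each maximal run of nonzero values among $W_1,\dots,W_J$ either is followed by a zero or ends at $J$. Therefore

$$\sum_{j=1}^J\mathbb I[W_j=0]\,L_j+L_{J+1}=\sum_{j=1}^JW_j .$$

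Adding the two bounds,

$$\mathbb EM^2+\mathbb E[\Delta(\Delta-1)]\le\mathbb E\Big[2\delta\Big(\sum_{j=1}^JW_j+\sum_{j=1}^{J+1}o_j\Big)\Big]\le4n_1\,\mathbb E\delta .$$

The last step uses (7), (8) and the $\mathcal F_0$-measurability of $\delta$. Finally, $\mathbb E\delta=g(\alpha)N_0$. ∎

We now prove the theorem. Let $P$ be the probability of disagreement. By Lemmas A.1 and A.2 and by (9),

$$N_0P\le\mathbb E|M|+\mathbb E\Delta+\mathbb E\big|\lfloor\alpha\hat N\rfloor-\lfloor\alpha N_0\rfloor\big|.\tag{10}$$

Since $\Delta\le1+\sqrt{\Delta(\Delta-1)}$, Lemma A.4 and the Cauchy–Schwarz inequality give

$$\mathbb E|M|+\mathbb E\Delta\le1+\sqrt{8g(\alpha)N_0n_1}.$$

By (5), the last term of (10) is at most $1+\alpha\sqrt{n_0n_1/h}$. Dividing by $N_0$ proves the third bound.

For the second bound, (7) and (8) give

$$\mathbb E|M|+\mathbb E\Delta\le\mathbb E\Big[2\sum_{j=1}^Jo_j+\Delta\Big]\le2n_1 .$$

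The last term of (10) is zero if $n_1=0$. Otherwise it is at most $1+2n_1\le3n_1$ by (5). So $P\le5\rho$.

The first bound holds because each test rejects with probability at most $\alpha$. ∎

### A.4 Optimality

#### A.4.1 Upper Bounds in Theorems 3.3 and 3.5

It suffices to prove Theorem 3.5(a), since the default configuration is the case $\Lambda=1$.

We have $k\ge\lfloor m/2\rfloor\ge m/3$ and $h\ge\alpha m$. On $[0,\psi^{-1}(\alpha)]$, the derivative $\psi'=\max\{\alpha_-,\psi\}$ is at most $\alpha$. Hence $g(\alpha)\le\alpha\Lambda/k\le3\alpha\Lambda/m$. Since $\sqrt{24}+1<6$, Theorem 3.2 bounds the disagreement with the oracle by

$$\min\{5\rho,\ 6\sqrt{\alpha\rho\Lambda/m}\}+2/N_0 .$$

Next compare the oracle with the ideal test. Among the $N_0$ scores drawn from $F_0$, the oracle rejects when the test score is one of the top $\lfloor\alpha N_0\rfloor$. The ideal test rejects when it is one of the top $C$, where $C\sim\mathrm{Bin}(N_0,\alpha)$ counts those scores with $1-F_0(S)\le\alpha$. By exchangeability, the two disagree with probability

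$$\mathbb E\big|C-\lfloor\alpha N_0\rfloor\big|/N_0\le\sqrt{\alpha/N_0}+1/N_0 .$$

On $\mathcal P(n,\epsilon)$ we have $N_0\ge n/2$ and $\rho\le2\epsilon$. Therefore

$$\mathcal R_\alpha\le\sqrt{2\alpha/n}+6/n+10\min\{\epsilon,\sqrt{\alpha\epsilon\Lambda/m}\}.\tag{11}$$

Let $r=r(n,m/\Lambda,\alpha,\epsilon)$. If $r\ge\alpha$, then $\mathcal R_\alpha\le2\alpha\le2r$ by Theorem 3.1. If $r<\alpha$, neither minimum in $r$ equals $\alpha$. Then $1/n\le\sqrt{\alpha/n}$, and the right side of (11) is at most $10r$. ∎

#### A.4.2 A Two-Point Lemma

We use Le Cam's method and three standard facts (see Tsybakov, 2009, Chapter 2):

- Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$;
- the chain rule for the Kullback–Leibler divergence;
- the bound $\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(q))\le(p-q)^2/(q(1-q))$.

Write $u=1-S$, so that the ideal test rejects for small $u$. In a *mixture model*, the calibration pairs $(u_i,Y_i)$ are i.i.d., where $u_i$ has a density and $Y_i=1$ marks an outlier. A null test point is drawn independently from the law of $u$ given $Y=0$. Conditionally on all the labels, this is an instance of (1).

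**Lemma A.5.** *Fix a procedure. Suppose two mixture models and an interval $\mathcal I$ satisfy the following conditions.*

1. *In each model, $\mathbb P(Y=1)\le\epsilon/8$.*
2. *In each model, the inlier density is constant on $\mathcal I$ and gives it mass at least $\eta>0$.*
3. *The ideal test rejects throughout $\mathcal I$ in one model and accepts throughout $\mathcal I$ in the other.*
4. *For each fixed test score, the two laws of the calibration scores, the random seed and the requested labels are within total variation distance $1/4$.*

*Then $\sup_{\mathcal P(n,\epsilon)}\mathcal R_\alpha\ge\eta/4$.*

*Proof.* Condition on the test point falling in $\mathcal I$. It is then uniform on $\mathcal I$ in both models. By conditions 3 and 4, the two probabilities of disagreeing with the ideal test sum to at least $3/4$.

By Markov's inequality, $\mathbb P(n_1>\epsilon n)\le1/8$ in each model. So in one of them, the event $\{\phi\ne\phi_\alpha^*,\ n_1\le\epsilon n\}$ has conditional probability at least $1/4$. Its unconditional probability is then at least $\eta/4$. Conditioning on the labels shows that this probability is at most $\sup_{\mathcal P(n,\epsilon)}\mathcal R_\alpha$. ∎

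#### A.4.3 Lower Bound in Theorem 3.3

Write $r=r_1+r_2$ for the two terms of the rate.

*The first term.* Let $d=r_1/4$, and use two models with no outliers. In the first, $u$ is uniform on $[0,1]$. In the second, its density is $(\alpha+d)/\alpha$ on $[0,\alpha]$ and constant on $(\alpha,1]$.

The divergence between the calibration samples is at most $nd^2/(\alpha(1-\alpha))\le1/8$, so condition 4 holds. The ideal cutoffs are $\alpha$ and $\alpha^2/(\alpha+d)$. In both models, the open interval between them has mass at least $\alpha d/(\alpha+d)\ge d/2$. Lemma A.5 gives the bound $r_1/32$.

*The second term.* Let

$$x_0=\epsilon/8,\qquad d=r_2/8,\qquad x_1=x_0-d\ge0,\qquad\ell=\alpha+x_0\le3/4 .$$

For $x\in\{x_0,x_1\}$, let $u$ be uniform on $[0,1]$ and let

$$\mathbb P(Y=1\mid u)=(x/\ell)\,\mathbb I[u\le\ell].$$

Then $\mathbb P(Y=1)=x\le\epsilon/8$. On $[0,\ell]$, the inlier density equals $(\ell-x)/(\ell(1-x))$, which is at least $\alpha/\ell$. The ideal cutoff is therefore $\tau(x)=\alpha\ell(1-x)/(\ell-x)\le\ell$, and

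$$\tau(x_0)-\tau(x_1)=\frac{\ell\,d\,(1-\ell)}{\alpha+d}.$$

Since $d\le\alpha$, the open interval between the cutoffs has inlier mass at least $\alpha d(1-\ell)/(\alpha+d)\ge d/8$ in both models.

The calibration scores have the same law in the two models. Given the scores, the labels are independent. Each newly requested label contributes divergence at most

$$\frac{(d/\ell)^2}{(x_0/\ell)(\alpha/\ell)}=\frac{d^2}{\alpha x_0}\le\frac1{8m}.$$

By the chain rule the total divergence is at most $1/8$, so condition 4 holds. Lemma A.5 gives the bound $d/32=r_2/256$.

Finally, $\max\{r_1/32,\,r_2/256\}\ge r/288$. ∎

#### A.4.4 Proof of Theorem 3.5(b)

Let $K=1+\lfloor\log_2(\alpha_+/\alpha_-)\rfloor$, so that $K\ge\Lambda/2$. The levels $\alpha_+2^{-l}$ with $0\le l<K$ lie in $[\alpha_-,\alpha_+]$. As $\alpha$ ranges over them, the intervals $(\alpha/2,\alpha]$ are disjoint.

In the first model, $u$ is uniform on $[0,1]$ and there are no outliers. Choose one of these levels $\alpha$ for which the expected number of labels requested in $(\alpha/2,\alpha]$ is at most $m/K\le2m/\Lambda$.

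In the second model, $u$ is again uniform, and

$$\mathbb P(Y=1\mid u)=\theta\,\mathbb I[\alpha/2<u\le\alpha],\qquad\theta=\frac\Lambda{8m}.$$

Its outlier probability is $x=\theta\alpha/2=\epsilon/16$.

Couple the two models through the same scores and seed. The runs agree unless some point requested in the first run is an outlier in the second model. This has probability at most $\theta\cdot2m/\Lambda=1/4$.

The ideal cutoffs are $\alpha$ and $\alpha+x(1-\alpha)$. Between them, both inlier densities are constant and at least $1$. Lemma A.5 applies with $\eta=x/2$ and gives the bound $\epsilon/128$. This is the claim, because $\epsilon=\sqrt{\alpha\epsilon\Lambda/m}$. ∎

#### A.4.5 Proof of Proposition 3.4

(a) Condition on the calibration data and the annotations. Block-Trim rejects whenever $1-F_0(S_{n+1})<G$.

Since $\beta$ is concave, nonnegative and nondecreasing, $\beta(u)\ge\beta(\alpha)\min\{1,u/\alpha\}$. Letting $u\uparrow G$ shows that the conditional power is at least

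$$\beta(\alpha)\min\{1,G/\alpha\}\ \ge\ \beta(\alpha)\big(1-|G-\alpha|/\alpha\big).$$

This is trivially true when $G=0$. Take expectations and apply Theorem 3.3.

(b) In the stated model, $u$ is uniform on $[0,1]$ and $Y=\mathbb I[u\le\epsilon]$. Let $\pi$ be the power of the procedure there. Consider a second mixture model, with $u$ uniform and

$$\mathbb P(Y=1\mid u)=(1-\theta)\,\mathbb I[u\le\epsilon],\qquad\theta=\frac1{m+1}.$$

Conditioning on the labels shows that the procedure has level $\alpha$ in this second model.

A null test point of the second model falls in $[0,\epsilon]$ with probability at least $\theta\epsilon$. Given this event, it has the law of a test outlier of the first model. Couple the two models through the same scores and seed. Given these, all requested labels agree with probability at least $(1-\theta)^m\ge1/3$. Hence $\alpha\ge\theta\epsilon\pi/3$, which is the claim. ∎
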